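\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ft}{\mathsf{t}}
\newcommand{\fk}{\mathsf{k}}
\newcommand{\fm}{\mathsf{m}}
\newcommand{\fs}{\mathsf{s}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sk}{\mathcal{S}}
\newcommand{\nnz}{\operatorname{nnz}}

\begin{document}
\title{\bf A nearly linear time method for time-periodic parabolic optimal control with mesh-resolved, time-dependent coefficients of arbitrary contrast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-1.2cm}

\noindent\hrulefill\\
{\bf Abstract.} We introduce the Multirate Area Splitting (MAS) method for distributed optimal control of a time-periodic parabolic equation whose diffusion coefficient depends on time. Such a problem does not decouple into harmonics. It is discretized by Lagrange elements of fixed degree on a shape-regular mesh and by a discontinuous Galerkin method of fixed degree in time. The coefficients must have bounded contrast and anisotropy inside each space-time cell, but they may jump by arbitrary factors between cells. For $Z$ unknowns, the method reaches relative energy error $\varepsilon$, with high probability, in $Z\log^{O(1)}(Z)\log(1/\varepsilon)$ operations of exact real arithmetic. The bound does not depend on the jumps, the period, the step sizes or the regularization parameter. We also prove that positive definiteness alone cannot give such a result. For general matrices of contrast $\kappa$, a deterministic method that uses only products and solves with nonnegative combinations of the mass and stiffness matrices has a worst-case convergence factor of at least $1-O(\kappa^{-1/2})$ per call, already for two time steps.\\[-2mm]

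\noindent\hrulefill

\section{Introduction}\label{Sec1}

We are concerned with the control problem
\begin{align*}
\min_{y,u}\quad &\frac12\int_0^T\!\!\int_\Omega |y-y_d|^2\,dx\,dt+\frac{\nu}{2}\int_0^T\!\!\int_\Omega |u|^2\,dx\,dt,\\
\text{s.t.}\quad & c(x)\,\partial_t y-\operatorname{div}\big(A(x,t)\nabla y\big)=u\quad\text{in }\Omega\times(0,T),\\
& y=0\ \text{ on }\partial\Omega\times(0,T),\qquad c\,y(\cdot,0)=c\,y(\cdot,T).
\end{align*}
Here $\Omega\subset\R^d$ is a bounded polyhedral domain, $\nu>0$, $c\ge0$, and $A(x,t)$ is symmetric positive definite (SPD). The coefficient $A$ depends on time when a contact is switched periodically, or when a nonlinear material law is linearized around a periodic state. It may then change by orders of magnitude during one period.

For a finite element basis $\varphi_1,\dots,\varphi_m\in H_0^1(\Omega)$, put
\[
M=\Big(\int_\Omega\varphi_i\varphi_j\Big),\qquad N=\Big(\int_\Omega c\,\varphi_i\varphi_j\Big),\qquad K(t)=\Big(\int_\Omega \nabla\varphi_i^TA(\cdot,t)\nabla\varphi_j\Big).
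\]
Let $0=t_0<\dots<t_n=T$ be any partition, with slabs $I_k=(t_{k-1},t_k)$ of length $\tau_k$. Let $V$ be the space of $T$-periodic functions with values in $\R^m$ that are polynomials of degree at most $q$ on each slab. We write $y_k=y(t_k^-)$ and $[y]_k=y(t_k^+)-y_k$, so that $y_0=y_n$. The discontinuous Galerkin method uses the forms
\[
\ft(y,v)=\sum_{k=1}^n\Big(\int_{I_k}v^TNy'\,dt+v(t_{k-1}^+)^TN[y]_{k-1}\Big),
\]
\[
\fk(y,v)=\int_0^Tv^TKy\,dt,\qquad \fm(y,v)=\int_0^Tv^TMy\,dt .
\]
The case $q=0$ is the implicit Euler method. Set $\sigma=\nu^{-1/2}$ and $p=\sqrt\nu\,u$. The discrete optimality conditions for $\x=(y;p)\in V^2$ are
\begin{equation}\label{Main}
\A(\x,\z)=F(\z)\qquad\text{for all }\z=(v;w)\in V^2,
\end{equation}
where $F(\z)=\sigma\,\fm(y_d,w)$, the target has been projected onto $V$, and
\[
\A(\x,\z)=\ft(y,v)+\fk(y,v)-\sigma\,\fm(p,v)+\ft(w,p)+\fk(p,w)+\sigma\,\fm(y,w).
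\]
We allow any linear functional $F$ and any $\sigma\ge0$. For $\sigma=0$, \eqref{Main} consists of the periodic state equation and its adjoint.

If $K$ is constant, Fourier expansion in time leads to one complex two-by-two block system for each frequency $\omega$. For these systems, Krendl et al.\ \cite{Krendl} and Kolmbauer and Langer \cite{KL} analyzed block diagonal preconditioners. Zheng et al.\ \cite{BAS} proposed the BAS iteration, and Axelsson and Luk\'a\v{s} \cite{PRESB} applied the PRESB preconditioner. Salkuyeh \cite{ASSS} brought the system with $N=M$ to the real form $\mathcal M+\mathcal G\mathcal K$, where $\mathcal G^2=-I$, and derived the ASSS iteration. It needs only real SPD solves, and its convergence bound is independent of $K$, $\nu$ and $\omega$. When $K$ depends on time, the harmonics are coupled and these results do not apply.

One remedy is to iterate with a time-invariant reference problem, as Egger and Schafelner \cite{Egger} do for nonlinear state equations. The rate then depends on the contrast of the coefficient. Another is the Schur complement approximation of Pearson et al.\ \cite{PSW}, which leads to state equations with $K+\sigma M$ in place of $K$. Under an initial condition, one sweep in time solves these equations. Under a periodicity condition the sweep has to be repeated, and the damping supplied by the shift vanishes as $T/\sqrt\nu\to0$.

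The closest earlier result known to us is the nearly linear time solver for directed Laplacians of Cohen et al.\ \cite{Cohen}. It applies to the state equation when $q=0$, $N$ is lumped and $K(t)$ is a diagonally dominant M-matrix. A consistent mass matrix or a higher order in time destroys the diagonal dominance that it requires. Lumping is also not a small perturbation, since the error that it causes in $\ft$ can exceed the symmetric part of the problem by a factor of order $n$.

In this paper we solve \eqref{Main} in nearly linear time under a condition that is local in time. A matrix is called SDDM if it is SPD and diagonally dominant with nonpositive off-diagonal entries.

\medskip\noindent{\bf Assumption (A).} {\it The matrices $M$, $N$ and $K(t)$ are symmetric positive semidefinite. A number $\chi\ge1$, a diagonal matrix $D\succeq0$ and SDDM matrices $L_1,\dots,L_n$ are given such that}
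\[
D\preceq N\preceq\chi D,\qquad L_k\preceq W(t):=K(t)+\sigma M\preceq\chi L_k\quad(t\in I_k).
\]

No relation between $L_k$ and $L_{k+1}$ is required. For fixed $q$ and $\chi$, Theorem \ref{ThmMain} bounds the work of our randomized method, in exact arithmetic, by the size of the input times logarithmic factors. The entries of the matrices do not enter the bound, not even through a logarithm.

The method rests on one observation. The only part of \eqref{Main} that is large relative to the energy is a signed area enclosed by the periodic trajectory. The share of this area that belongs to the scale of $2^j$ time steps has norm $O(2^j)$. In suitable coordinates it can be applied at about $2^{-j}$ times the full cost. We then construct an iteration in which every scale receives about the same work.

Our notation is as follows. We write $|\cdot|$ for the Euclidean norm, $|g|_N^2=g^TNg$, and $\nnz$ for the number of nonzero entries. The letter $C$ stands for computable positive constants that depend only on $q$ and $\chi$. The input consists of $M,N,D,L_k$, the partition, $F$ and the moments $K_{k,i}=\int_{I_k}(t-t_{k-1})^iK(t)\,dt$, $0\le i\le2q$. Its size is measured by
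\[
Z=n\,(m+\nnz M+\nnz N)+\sum_k\Big(\nnz L_k+\sum_i\nnz K_{k,i}\Big).
\]
Given a failure probability $\pi_0\in(0,\frac12]$, the symbol $\widetilde O$ hides $C$ and a fixed power of $\log(Z/\pi_0)$.

Section \ref{Sec2} derives the area splitting and Section \ref{Sec3} constructs the preconditioner. Section \ref{Sec4} contains the iteration and the main theorem. A lower bound for methods based on SPD solves is proved in Section \ref{Sec5}, and Section \ref{Sec6} concludes.

\section{The area splitting}\label{Sec2}

The energy norm on $V$ is given by $\|y\|^2=E_0(y)+E_1(y)+E_2(y)$, where
\[
E_0(y)=\int_0^Ty^TWy\,dt,\qquad E_1(y)=\sum_k\tau_k\int_{I_k}|y'|_N^2\,dt,\qquad E_2(y)=\sum_k|[y]_k|_N^2 .
\]
For pairs we set $\|\x\|^2=\|y\|^2+\|p\|^2$ and $E_i(\x)=E_i(y)+E_i(p)$. Integration by parts and periodicity give
\begin{equation}\label{Parts}
\ft(y,v)+\ft(v,y)=\sum_k[v]_k^TN[y]_k .
\end{equation}
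We shall use equivalence of norms for scalar polynomials on a slab. Any such inequality between quadratic forms remains true for vector polynomials with a constant positive semidefinite weight, as one sees by diagonalizing the weight.

Define $\D:V\to V$ by $(\D v)(t)=(t_k-t)v'(t)$ on $I_k$. For $\delta>0$ let
\[
\T(v;w)=(v-w+\delta\D v;\ v+w-\delta\D w),\qquad \B(\x,\z)=\A(\x,\T\z).
\]
The rotation $(v-w;v+w)$ plays the role of the factor $I+\mathcal G$ in the ASSS preconditioner \cite{ASSS}; see also \cite{PMHSS}. The terms with $\D$ are a form of the usual streamline test for discontinuous Galerkin methods \cite{JP}.

\begin{lemma}\label{LemCoer}
Under Assumption (A) there is $\delta=\delta(q,\chi)>0$ such that
\[
\|\T\x\|\le C\|\x\|,\qquad \B(\x,\x)\ge C^{-1}\|\x\|^2\qquad(\x\in V^2).
\]
\end{lemma}
\begin{proof}
We have $(\D v)_k=0$ and $[\D v]_{k-1}=\tau_kv'(t_{k-1}^+)$. Equivalence of norms, with the weights $L_k$ and $N$, gives
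\begin{equation}\label{Inv}
E_0(\D v)\le CE_0(v),\qquad E_1(\D v)+E_2(\D v)\le CE_1(v).
\end{equation}
This proves the first inequality. In the same way,
\[
E_1'(v):=\sum_k\int_{I_k}(t_k-t)|v'|_N^2\,dt\ge C^{-1}E_1(v).
\]
In $\A(\x,(y-p;y+p))$ all terms that contain both $y$ and $p$ cancel. By \eqref{Parts}, what remains is $E_0(\x)+\frac12E_2(\x)$. The definition of $\ft$ and \eqref{Parts} also give
\[
\ft(y,\D y)=E_1'(y)+\sum_k[\D y]_k^TN[y]_k,\qquad -\ft(\D p,p)=E_1'(p).
\]
The other four terms of $\A(\x,(\D y;-\D p))$ are bounded by $CE_0(\x)$, by \eqref{Inv} and because $K$ and $\sigma M$ lie between $0$ and $W$. Hence, with $E_i=E_i(\x)$,
\[
\B(\x,\x)\ge E_0+\tfrac12E_2+\delta\big(C^{-1}E_1-C\sqrt{E_1E_2}-CE_0\big).
\]
Young's inequality and a sufficiently small $\delta$ complete the proof.
\end{proof}

We fix this $\delta$. The lemma shows that $\T$ is injective. Thus \eqref{Main} has a unique solution and is equivalent to
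\begin{equation}\label{Rot}
\B(\x,\z)=F(\T\z)\qquad\text{for all }\z\in V^2 .
\end{equation}

The form $\B$ is coercive, but its norm may be of order $n$. To isolate the large part, let $J=\lceil\log_2n\rceil$. For $0\le j\le J$, let $G_j$ consist of $n$ and the multiples of $2^j$ in $[0,n)$. Define
\[
\fs_j(y,v)=\frac12\sum_{\substack{k<l\\ \text{consecutive in }G_j}}(v_k+v_l)^TN(y_l-y_k),\qquad
\Sk_j(\x,\z)=\fs_j(y,v-w)-\fs_j(p,v+w).
\]
For $m=1$ and $N=1$, the number $\fs_j(y,v)$ is the signed area of the closed polygon with vertices $(v_k,y_k)$, $k\in G_j$. The sum $\fs_j(y,y)$ telescopes to zero, so $\fs_j$ and $\Sk_j$ are skew-symmetric. Since $G_J=\{0,n\}$, we have $\Sk_J=0$. We also put $\Sk_{J+1}=0$.

\begin{lemma}\label{LemArea}
Under Assumption (A), for all $\x,\z\in V^2$ and $0\le j\le J$,
\[
|\B(\x,\z)-\Sk_0(\x,\z)|\le C\|\x\|\|\z\|,\qquad |\Sk_j(\x,\z)-\Sk_{j+1}(\x,\z)|\le 2^{j+1/2}\|\x\|\|\z\| .
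\]
\end{lemma}
\begin{proof}
Let $\operatorname{var}_k(y)=|[y]_{k-1}|_N+\int_{I_k}|y'|_N\,dt$. Then $\sum_k\operatorname{var}_k(y)^2\le2\|y\|^2$. Put $\bar v_k=\frac12(v_{k-1}+v_k)$. As $y_k-y_{k-1}=[y]_{k-1}+\int_{I_k}y'\,dt$, we have
\[
\ft(y,v)-\fs_0(y,v)=\sum_k\Big(\int_{I_k}(v-\bar v_k)^TNy'\,dt+\big(v(t_{k-1}^+)-\bar v_k\big)^TN[y]_{k-1}\Big).
\]
On $I_k$ we have $|v-\bar v_k|_N\le\operatorname{var}_k(v)$. Therefore $|\ft(y,v)-\fs_0(y,v)|\le2\|y\|\|v\|$.

If $\ft$ is replaced by $\fs_0$ in $\A(\x,\T\z)$, these two terms add up to $\Sk_0(\x,\z)$, because $\D v$ and $\D w$ have zero nodal values. The replacement error and the terms with $\fk$ and $\fm$ are bounded by $C\|\x\|\|\T\z\|$. This gives the first estimate.

For the second we remove points from a partition, as in Young's theory of integration \cite{Young}. Let $j<J$. Each $l\in G_j\setminus G_{j+1}$ has neighbours $k<l<r$ in $G_j$, and both belong to $G_{j+1}$. Direct expansion gives
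\[
\fs_j(y,v)-\fs_{j+1}(y,v)=\frac12\sum_{l\in G_j\setminus G_{j+1}}\Big((v_l-v_k)^TN(y_r-y_l)-(v_r-v_l)^TN(y_l-y_k)\Big).
\]
The intervals $(k,l)$ and $(l,r)$ that occur are disjoint and span at most $2^j$ steps each. So the squared increments of $y$ over them have a sum of at most $2^j\sum_k\operatorname{var}_k(y)^2\le2^{j+1}\|y\|^2$, and likewise for $v$. By the Cauchy--Schwarz inequality, the displayed expression is at most $2^j\|y\|\|v\|$ in modulus. It remains to use $\|v-w\|^2+\|v+w\|^2=2\|\z\|^2$.
\end{proof}

\section{The MAS preconditioner}\label{Sec3}

The form $\Sk_j$ involves only about $n/2^j$ time levels. We need coordinates that retain this property and make the energy norm Euclidean up to constants.

Represent $y\in V$ by its values at $t_{k-1}+i\tau_k/(q+1)$, $1\le i\le q+1$, where the last value in a slab is $y_k$. In chronological order these form a cyclic sequence $y^{(1)},\dots,y^{(n(q+1))}$. Let $k(l)$ be the slab of the $l$th point, and define the symmetric matrix $U$ by
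\[
y^TUy=\sum_l\Big(|y^{(l)}-y^{(l-1)}|_D^2+\tau_{k(l)}\,|y^{(l)}|_{L_{k(l)}}^2\Big).
\]

\begin{lemma}\label{LemGraph}
Under Assumption (A), $U$ is SDDM, $\nnz U\le CZ$, and
\[
C^{-1}\|y\|^2\le y^TUy\le C\|y\|^2 .
\]
\end{lemma}
\begin{proof}
Since $D$ is diagonal, the first terms define a graph Laplacian. The second terms define a block diagonal SDDM matrix. This proves the first two claims.

For a scalar polynomial $g$ on $I_k$, the integral $\int_{I_k}g^2$ is equivalent to $\tau_k$ times the sum of its squared point values. Now let $g_0$ be the value that precedes the slab. The form $|g(t_{k-1}^+)-g_0|^2+\tau_k\int_{I_k}|g'|^2$ and the sum of the $q+1$ squared successive differences are invariant under rescaling of the slab. Both vanish exactly when $g\equiv g_0$, so they are equivalent. Apply these two facts with the weights $L_k$ and $D$, and use (A).
\end{proof}

We use the following theorem on randomized incomplete Cholesky factorization. It is due to Durfee et al.\ \cite{Durfee} (algorithm \textsc{ApxPartialCholesky}), who build on Kyng and Sachdeva \cite{KS}.

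\begin{lemma}[\cite{Durfee}]\label{LemChol}
Let $H$ be an SDDM matrix with index set $X$, let $X'\subset X$, and let $\eta,\pi_1\in(0,\frac12]$. A randomized algorithm does the following with probability at least $1-\pi_1$, in $O(\nnz(H)\,\eta^{-2}\log^{O(1)}(|X|/\pi_1))$ operations. It orders $X\setminus X'$ and returns a nonsingular upper triangular matrix $R'$ on $X\setminus X'$, a matrix $R''$, and an SDDM matrix $H'$ on $X'$ such that
\[
e^{-\eta}H\preceq\begin{pmatrix}R'&R''\end{pmatrix}^T\begin{pmatrix}R'&R''\end{pmatrix}+\begin{pmatrix}0&0\\0&H'\end{pmatrix}\preceq e^{\eta}H
\]
and $\nnz H'=O(|X|\,\eta^{-2}\log^{O(1)}(|X|/\pi_1))$.
\end{lemma}

In \cite{Durfee} this is stated for Laplacians of connected graphs with arbitrary positive weights. To obtain the form above, add a ground vertex that carries the row sums of $H$, keep it among the retained vertices, and delete its row and column at the end.

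Let $X_0$ be the index set of $U$. For $1\le j\le J$, let $X_j$ index the entries of the vectors $y_k$ with $k\in G_j$, and let $X_{J+1}=\emptyset$. These sets are nested and $|X_j|\le Cnm\,2^{-j}$.

Starting from $U_0=U$, apply Lemma \ref{LemChol} to $U_j$ with $X'=X_{j+1}$, and call the remaining matrix $U_{j+1}$. We take $\eta=1/(2J+2)$ and $\pi_1=\pi_0/(J+1)$. This is a Schur complement chain in the sense of \cite{KLPSS}, with the ordering of cyclic reduction in time. With probability at least $1-\pi_0$ all steps succeed, and we assume from now on that they do. Stacking the computed rows gives an upper triangular matrix $R$ with
\begin{equation}\label{RU}
e^{-1/2}U\preceq R^TR\preceq e^{1/2}U .
\end{equation}
Since $\nnz U_j=\widetilde O(2^{-j}Z)$, step $j$ takes $\widetilde O(2^{-j}Z)$ operations. Hence the trailing principal submatrix $R_j$ of $R$ on $X_j$ has $\widetilde O(2^{-j}Z)$ nonzero entries.

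We let $R$ act on both components of $\x$ and identify the forms with their matrices. With $\xi=R\x$, the system \eqref{Rot} becomes
\begin{equation}\label{Prec}
B\xi=b,\qquad B=R^{-T}\B R^{-1}.
\end{equation}
Let $\Pi_j$ be the coordinate projector onto $X_j$ in both components, so that $\Pi_0=I$ and $\Pi_{J+1}=0$.

\begin{lemma}\label{LemSplit}
There are $\mu,\Lambda>0$, depending only on $q$ and $\chi$, and a splitting $B=\mu I+B_0+\dots+B_J$ such that
\begin{equation}\label{Props}
\xi^TB_j\xi\ge0\ \text{ for all }\xi,\qquad \|B_j\|_2\le2^j\Lambda,\qquad B_j=\Pi_jB_j\Pi_j .
\end{equation}
A product with $B_j$ takes $\widetilde O(2^{-j}Z)$ operations.
\end{lemma}
\begin{proof}
By Lemma \ref{LemGraph} and \eqref{RU}, the norms $|R\x|$ and $\|\x\|$ are equivalent. Lemma \ref{LemCoer} therefore gives $\xi^TB\xi\ge\mu|\xi|^2$. Put
\[
B_0=R^{-T}(\B-\Sk_1)R^{-1}-\mu I,\qquad B_j=R^{-T}(\Sk_j-\Sk_{j+1})R^{-1}\quad(j\ge1).
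\]
The first property holds because every $\Sk_j$ is skew-symmetric. The second follows from Lemma \ref{LemArea}. For $j\ge1$ the matrix $\Sk_j-\Sk_{j+1}$ is supported on $X_j$ and has $O(2^{-j}Z)$ nonzero entries. By triangularity, the restriction of $R^{-1}\xi$ to $X_j$ is $R_j^{-1}$ applied to the restriction of $\xi$. This gives the third property and the cost. For $j=0$, the matrix $\B$ is applied in $CZ$ operations.
\end{proof}

\section{The MAS iteration method}\label{Sec4}

We now need an iteration that applies $B_j$ only about $2^j$ times. Nesting iterations for this purpose is known as sliding \cite{Lan}. The general scheme of Kovalev and Borodich \cite[Corollary 1]{KB} carries a factor that is exponential in the number of terms. For $J+1$ terms that factor is a power of $n$. In the W-cycle below, each level keeps its own memory from one visit to the next, and the factor is only $J+1$. The step taken on a single level is the reflected step of Malitsky and Tam \cite{MT}.

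Set
\[
\alpha_j=2^{j+1}\Lambda,\qquad \beta_j=\mu+\alpha_0+\dots+\alpha_j .
\]
Level $j$ stores two vectors $\xi_j,\xi_j^-$ in the range of $\Pi_j$. All vectors of that level are held on $X_j$ only.

\medskip
{\bf Algorithm 1. The procedure $\operatorname{Visit}(j,g)$.}
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Compute $g':=g+\alpha_j\xi_j-B_j(2\xi_j-\xi_j^-)$.
\item Set $h:=\beta_j^{-1}(\Pi_j-\Pi_{j+1})g'$.
\item If $j<J$, call $\operatorname{Visit}(j+1,\Pi_{j+1}g')$ twice in succession, and add the mean of the two results to $h$.
\item Set $\xi_j^-:=\xi_j$ and $\xi_j:=h$. Return $h$.
\end{enumerate}

{\bf Algorithm 2. One MAS iteration for $B\xi=b$, starting from $\xi^{\rm old}$.}
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Set $\xi_j:=\xi_j^-:=\Pi_j\xi^{\rm old}$ for $j=0,\dots,J$.
\item Call $\operatorname{Visit}(0,b)$ $\ell$ times in succession.
\item Let $\xi^{\rm new}$ be the mean of the $\ell$ results.
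\end{enumerate}

\begin{theorem}\label{ThmConv}
Let $B=\mu I+B_0+\dots+B_J$ satisfy \eqref{Props} with $\mu>0$, and let $B\xi^*=b$. Then
\[
|\xi^{\rm new}-\xi^*|^2\le\frac{(J+1)\Lambda}{\mu\,\ell}\,|\xi^{\rm old}-\xi^*|^2 .
\]
\end{theorem}
\begin{proof}
There are $\ell2^j$ calls on level $j$. We refer to those on level $J$ as leaves. A leaf has one ancestor on each level, counting the leaf itself. Attach to the leaf the sum $\xi$ of the $J+1$ vectors that its ancestors compute in Step 2. Then
\begin{equation}\label{Leaf}
\mu\xi+\sum_{j=0}^J\Big(\alpha_j(\Pi_j\xi-\xi_j)+B_j(2\xi_j-\xi_j^-)\Big)=b,
\end{equation}
where $\xi_j,\xi_j^-$ are the values found by the ancestor on level $j$. Indeed, only the terms with $j\le i$ act on $X_i\setminus X_{i+1}$, and there \eqref{Leaf} is Step 2 of level $i$. Induction from $j=J$ downwards shows that a call on level $j$ returns the mean of $\Pi_j\xi$ over its leaves.

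Let $e_{j,r}$ be the result of the $r$th call on level $j$ minus $\Pi_j\xi^*$, and let $e_{j,0}=e_{j,-1}=\Pi_j(\xi^{\rm old}-\xi^*)$. Subtract $B\xi^*=b$ from \eqref{Leaf}, take the inner product with $\xi-\xi^*$, and average over all leaves. Over the leaves of the $r$th call on level $j$, the mean of $|\Pi_j(\xi-\xi^*)|^2$ is at least $|e_{j,r}|^2$. Over all leaves, the mean of $|\xi-\xi^*|^2$ is at least $|\xi^{\rm new}-\xi^*|^2$. We obtain
\begin{equation}\label{Avg}
\mu|\xi^{\rm new}-\xi^*|^2+\sum_{j=0}^J\frac1{\ell2^j}\sum_{r=1}^{\ell2^j}Q_{j,r}\le0,
\end{equation}
where
\[
Q_{j,r}=e_{j,r}^T\big(\alpha_j(e_{j,r}-e_{j,r-1})+B_j(2e_{j,r-1}-e_{j,r-2})\big).
\]

Fix $j$, write $e_r=e_{j,r}$, and let $d_r=e_r-e_{r-1}$. Since $2e_{r-1}-e_{r-2}=e_r-d_r+d_{r-1}$,
\[
Q_{j,r}=\frac{\alpha_j}2\big(|e_r|^2-|e_{r-1}|^2+|d_r|^2\big)+e_r^TB_je_r-e_r^TB_jd_r+e_{r-1}^TB_jd_{r-1}+d_r^TB_jd_{r-1}.
\]
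We have $e_r^TB_je_r\ge0$. As $\|B_j\|_2\le\alpha_j/2$, the last term is at least $-\frac{\alpha_j}4(|d_r|^2+|d_{r-1}|^2)$. Hence $Q_{j,r}\ge\Phi_r-\Phi_{r-1}$, where
\[
\Phi_r=\frac{\alpha_j}2|e_r|^2-e_r^TB_jd_r+\frac{\alpha_j}4|d_r|^2\ge0 .
\]
Because $d_0=0$, it follows that
\[
\sum_rQ_{j,r}\ge-\Phi_0\ge-2^j\Lambda|\xi^{\rm old}-\xi^*|^2 .
\]
Substitution into \eqref{Avg} proves the theorem.
\end{proof}

\begin{theorem}\label{ThmMain}
Let Assumption (A) hold, let $\x$ solve \eqref{Main}, and let $\varepsilon,\pi_0\in(0,\frac12]$. With probability at least $1-\pi_0$, the MAS method computes $\hat\x$ with $\|\hat\x-\x\|\le\varepsilon\|\x\|$ in at most
\[
C(q,\chi)\;Z\,\log^{O(1)}(Z/\pi_0)\,\log(1/\varepsilon)
\]
operations of exact real arithmetic. For the control problem, $\hat\x=(\hat y;\sqrt\nu\,\hat u)$ satisfies
\[
\fm(\hat y-y,\hat y-y)+\nu\,\fm(\hat u-u,\hat u-u)\le C\varepsilon^2\,\fm(y_d,y_d).
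\]
\end{theorem}
\begin{proof}
With the stated probability, $R$ and $b$ are computed in $\widetilde O(Z)$ operations and Lemma \ref{LemSplit} holds. Choose $\ell=\lceil4(J+1)\Lambda/\mu\rceil$. By Theorem \ref{ThmConv}, each iteration halves the error in \eqref{Prec}. Its cost is
\[
\sum_{j=0}^J\ell\,2^j\cdot\widetilde O(2^{-j}Z)=\widetilde O(Z).
\]
Start from zero. Since $|R\x|$ and $\|\x\|$ are equivalent, $\lceil\log_2(C/\varepsilon)\rceil$ iterations and one solve with $R$ give $\hat\x$.

For the control problem, Lemma \ref{LemCoer} yields
\[
\|\x\|^2\le CF(\T\x)\le C\big(\sigma\,\fm(y_d,y_d)\big)^{1/2}\|\x\| .
\]
Hence $\|\hat\x-\x\|^2\le C\varepsilon^2\sigma\,\fm(y_d,y_d)$, and the last claim follows from $W\succeq\sigma M$.
\end{proof}

\begin{corollary}\label{CorFE}
Use Lagrange elements of fixed degree on a shape-regular simplicial mesh in a fixed dimension, and fix $q$ and $\chi_0\ge1$. Suppose that for each element $e$ and slab $I_k$, numbers $a_{e,k}>0$ and $c_e\ge0$ are given with
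\[
a_{e,k}I\preceq A(x,t)\preceq\chi_0a_{e,k}I\ \text{ on }e\times I_k,\qquad c_e\le c(x)\le\chi_0c_e\ \text{ on }e .
\]
Then Theorem \ref{ThmMain} holds with $Z=O(nm)$. Its constants are independent of the numbers $a_{e,k}$ and $c_e$, the element diameters, the time steps, $T$ and $\nu$.
\end{corollary}
\begin{proof}
We compare matrices element by element, as in \cite{Wathen,BHV}. Let $e$ have diameter $h_e$. By scaling, its mass matrix is spectrally equivalent to $h_e^dI$, and its contribution to $N$ is equivalent to $c_eh_e^dI$. For $t\in I_k$, its stiffness matrix is equivalent to $a_{e,k}h_e^{d-2}$ times the Laplacian of the complete graph on its nodes, since both forms vanish exactly on constants. The equivalence constants depend only on $d$, the degree, the shape regularity and $\chi_0$. Assemble these comparison matrices, delete the boundary nodes, and rescale by a constant. This gives $D$ and $L_k$ as in (A), each with $O(m)$ nonzero entries.
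\end{proof}

\begin{remark}
For $q\ge1$ it would be hard to do without a condition inside the slabs. Take $q=1$, $N=0$ and $\sigma=0$, and evaluate $\fk$ by Simpson's rule with three unrelated graph Laplacians. In terms of the end values $g,g'$, the energy of a slab has the form $|g|_{L}^2+|g+g'|_{L'}^2+|g'|_{L''}^2$. This is a two-commodity Laplacian. Kyng and Zhang \cite{KZ} showed that a nearly linear time solver for such matrices would give one for general sparse systems.
\end{remark}

\section{A lower bound for methods based on SPD solves}\label{Sec5}

The MAS method reads the entries of the matrices. The methods of \cite{Krendl,BAS,PRESB,ASSS} only call routines for products and SPD solves, and their analysis covers all SPD matrices $K$. We show that no deterministic method of this kind is robust once $K$ depends on time.

Let $q=0$, $n=2$, $\tau_1=\tau_2=1$ and $M=N=I$, and let $K(t)=K_k$ on $I_k$. In a \emph{call}, an algorithm chooses a real vector $g$ and numbers $a_0,a_1,a_2\ge0$, not all zero. It then receives $Hg$ or $H^{-1}g$, as it prefers, where $H=a_0I+a_1K_1+a_2K_2$. The algorithm knows $m$, $\nu$ and $y_d$. It may choose its calls adaptively and perform any other computation.

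\begin{theorem}\label{ThmLow}
Let $\kappa\ge64$ and $\nu=\kappa^2$. Consider a deterministic algorithm that makes at most $s$ calls, whatever the dimension. There are $m$, a target $y_d\ne0$, and SPD matrices with $(17\kappa)^{-1}K_1\preceq K_2\preceq17\kappa K_1$, for which its output satisfies
\[
\|\hat\x-\x\|\ge\frac{1}{5\sqrt\kappa}\,e^{-10s/\sqrt\kappa}\,\|\x\| .
\]
\end{theorem}
\begin{proof}
\emph{The matrices.} Here $\sigma=1/\kappa$. For a symmetric matrix $Y$ with $\|Y\|_2\le1$, define $K_1$ (upper signs) and $K_2$ (lower signs) by the quadratic forms
\[
(x;x';x'')\mapsto\sigma|x|^2+|x'\mp Yx|^2+|\sqrt\kappa\,x''\mp x|^2 .
\]
The inequality $|g+h|^2\le2|g|^2+2|h|^2$ shows that each form is at most $1+16\kappa$ times the other.

In a call with $a_1+a_2>0$ we may assume $a_1+a_2=1$. Put $\theta=a_1-a_2$. The Schur complement of $H$ on the first block is
\[
\Big(a_0+\sigma+1-\frac{\theta^2\kappa}{\kappa+a_0}\Big)I+\frac{a_0+1-\theta^2}{1+a_0}\,Y^2 .
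\]
The second coefficient is nonnegative and smaller than the first. So in the $i$th call, all nine blocks of the matrix applied have the form $P(Y)(I+b_iY^2)^{-1}$, with $\deg P\le2$ and a common $b_i\in[0,1]$. For products and for multiples of the identity, $b_i=0$. We may assume that exactly $s$ calls are made. Let
\[
\mathcal R=\Big\{P(\lambda)\Big/\prod_{i=1}^s(1+b_i\lambda^2):\ P\in\mathbb C[\lambda],\ \deg P\le2s\Big\}.
\]

\emph{The solution.} Let $y_d=(e;0;0)$ on both slabs, where $e$ is a fixed unit vector, and put $\phi_k=y_k+\mathrm ip_k$. Then \eqref{Main} reads
\[
\phi_k-\phi_{3-k}+(K_k+\mathrm i\sigma I)\phi_k=\mathrm i\sigma(e;0;0),\qquad k=1,2 .
\]
Its solution is $\phi_1=(x;x';x'')$, $\phi_2=(x;-x';-x'')$, where
\[
x'=\frac{Yx}{3+\mathrm i\sigma},\qquad x''=\frac{\sqrt\kappa\,x}{\kappa+2+\mathrm i\sigma},\qquad(\gamma_0I+\gamma_2Y^2)x=\mathrm i\sigma e,
\]
\[
\gamma_0=\sigma+\mathrm i\sigma+\frac{2+\mathrm i\sigma}{\kappa+2+\mathrm i\sigma},\qquad\gamma_2=\frac{2+\mathrm i\sigma}{3+\mathrm i\sigma}.
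\]
Thus $x$ is a multiple of $f(Y)e$, where $f(\lambda)=(\lambda^2-\zeta^2)^{-1}$ and $\zeta^2=-\gamma_0/\gamma_2$. From $|\gamma_0|\le4/\kappa$ and $|\gamma_2|\ge2/3$ we get $|\zeta|^2\le6/\kappa$. The number $\zeta$ is not real. Otherwise the scalar choice $Y=\zeta$ would make a real symmetric matrix plus $\mathrm i\sigma I$ singular.

These formulas give $\phi_k^*(K_k+\sigma I)\phi_k\le4|x|^2$ and $|\phi_1-\phi_2|^2\le|x|^2$. If $\hat x$ is the part of the output that corresponds to $x$, then
\begin{equation}\label{Norms}
\|\x\|^2\le10|x|^2,\qquad\|\hat\x-\x\|^2\ge2\sigma|\hat x-x|^2 .
\end{equation}

\emph{Rational approximation.} Consider $L^2$ of the measure $\frac2\pi\sqrt{1-\lambda^2}\,d\lambda$ on $[-1,1]$. Mapping the $l$th Chebyshev polynomial of the second kind to $z^l$ is an isometry onto the Hardy space of the unit disc. For $|\omega|<1$ it sends $(1-2\omega\lambda+\omega^2)^{-1}$ to the reproducing kernel $(1-\omega z)^{-1}$. Write $\zeta=\frac12(\omega+\omega^{-1})$ with $|\omega|<1$. Then $f$ is sent to a multiple of $\tilde f(z)=(1-\omega^2z^2)^{-1}$. Moreover, $|\omega|^{-1}\le|\zeta|+\sqrt{1+|\zeta|^2}\le e^{|\zeta|}$, so $\varrho:=|\omega|^2>\frac12$.

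Suppose first that the $b_i$ are positive and distinct. By partial fractions, the image of $\mathcal R$ is spanned by the kernels at $0$ and $\pm\mathrm i\rho_i$, where $\frac12(\rho_i^{-1}-\rho_i)=b_i^{-1/2}$ and $0<\rho_i<\frac12$. Let
\[
\Theta(z)=z^2\prod_{i=1}^s\frac{z^2+\rho_i^2}{1+\rho_i^2z^2}.
\]
The function $\Theta\tilde f$ is orthogonal to these kernels and has the same norm as $\tilde f$. It is even, so its inner product with $\tilde f$ is $\Theta(\bar\omega)\tilde f(\bar\omega)=\Theta(\bar\omega)\|\tilde f\|^2$. At $\bar\omega$, each factor of the product has modulus at least $(\varrho-\frac14)/(1-\frac14\varrho)\ge\varrho^2$. Therefore
\begin{equation}\label{Dist}
\operatorname{dist}(f,\mathcal R)\ge\varrho^{2s+1}\|f\|_{L^2}\ge\varrho\,e^{-10s/\sqrt\kappa}\|f\|_{L^2}.
\end{equation}
The functions $\lambda^l/\prod_i(1+b_i\lambda^2)$, $0\le l\le2s$, form a basis of $\mathcal R$ that depends continuously on $(b_i)\in[0,1]^s$. So \eqref{Dist} holds on the whole cube.

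Let $Y_0=\operatorname{tridiag}(\frac12,0,\frac12)$ have order $r$. Its spectral measure at the first unit vector $e_1$ converges weakly to the measure above as $r\to\infty$. By equicontinuity, the Gram matrices of $f$ and this basis converge uniformly on the cube. Since $\varrho>\frac12$, we can fix $r$ so that, for all $(b_i)$ and all $g\in\mathcal R$,
\begin{equation}\label{Fin}
|f(Y_0)e_1-g(Y_0)e_1|\ge\tfrac12e^{-10s/\sqrt\kappa}\,|f(Y_0)e_1| .
\end{equation}

\emph{The adversary.} We adapt Nemirovsky's rotation argument \cite{Nem}. Let $\tilde Y$ be the direct sum of $3s+3$ copies of $Y_0$, and let $m=3r(3s+3)$. We construct an isometry $Q$ step by step. Initially it maps $e$ to the vector $e_1$ of the first copy.

At each call, extend $Q$ to the three blocks of the query. Each new orthonormal direction is sent to a unit vector in a separate copy that has not been used before. Compute the answer with $\tilde Y$ in place of $Y$, extend $Q^{-1}$ isometrically to its blocks, and return their preimages. At the end, treat the real and imaginary parts of $\hat x$ like queries, and complete $Q$ to an orthogonal matrix. All answers are correct for $Y=Q^T\tilde YQ$.

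New query directions have no component in the first copy. By induction over the calls, the component of $Q\hat x$ in that copy is $g(Y_0)e_1$ for some $g\in\mathcal R$. The vector $Qx$ lies in the first copy and is a multiple of $f(Y_0)e_1$. So \eqref{Fin} gives $|\hat x-x|\ge\frac12e^{-10s/\sqrt\kappa}|x|$, and \eqref{Norms} completes the proof.
\end{proof}

The matrices in Theorem \ref{ThmLow} are general SPD matrices, and we do not claim that they arise from a finite element mesh. The theorem shows that a deterministic, contrast-independent method must use more than positive definiteness and these calls. In the MAS method, the additional information is the graph structure in Assumption (A).

\section{Conclusion}\label{Sec6}

We have shown that time-periodic parabolic control problems with mesh-resolved coefficients of bounded anisotropy can be solved in nearly linear time by a randomized method. The bound is uniform in the period, the regularization parameter and the jumps of the diffusion coefficient in space and time. It covers consistent mass matrices, vanishing capacity and any fixed order of discretization. For general matrices, deterministic methods built from products and SPD solves cannot be uniform in this sense. Our results are operation counts in exact arithmetic. We have not optimized the logarithmic factors, analyzed rounding errors or carried out numerical experiments.

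\end{document}
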